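# Regret Minimization and Uniform Optimality Are Compatible in Every Finite Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor and Shimkin (2003) extended regret minimization to stochastic games in which each player can force a return to a fixed state. They left open whether a meaningful scheme exists in general, where moves may be irreversible and near-optimal play may have to depend on the history. We give such a scheme for every finite stochastic game. The *empirical Bayes envelope* (EBE) is defined as the reward that the decision maker, P1, can secure if his opponent, P2, nearly keeps to the observed behavior at the recurrent states and is unrestricted elsewhere. For every ε > 0, a single strategy of P1 is ε-optimal in the sense of Mertens and Neyman and attains the lower convex hull of the EBE against every opponent. Against every stationary opponent, its average reward also converges to the largest reward that is compatible with securing the value, evaluated where the play settles. If P1 can postpone all irreversible moves, he can instead secure nearly the full EBE against stationary opponents from the initial state. Examples show that several natural strengthenings are impossible.

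**Keywords:** Bayes envelope, Stochastic games, Uniform value, Regret minimization, Approachability.

## 1 Introduction

A decision maker, P1, plays a finite stochastic game against an opponent, P2, who need not be rational. P1 knows the game, observes states and actions, and seeks a high long-run average reward. Two classical theorems offer him guarantees. By Mertens and Neyman (1981), he can secure the value up to any ε > 0. This promises nothing extra when P2 plays badly. By Hannan (1957), in a repeated matrix game he can attain the *Bayes envelope*, the best-response reward against P2's empirical play. This says nothing about games with more than one state.

Mannor and Shimkin (2003) connected the two under a recurrence condition, called 0-reachability: each player can force a visit to a fixed state 0. They defined an empirical Bayes envelope on the state-action frequencies and showed that it may be unattainable. They then attained its lower convex hull, the CBE, by the approachability theory of Blackwell (1956). They observed that without recurrence it is unclear what a regret minimizing scheme should even be. They also noted that convexification gives up the best-response reward against a stationary opponent.

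The difficulty without recurrence is that the two goals compete. Exploiting an observed weakness may require an irreversible move, and P2 can change his behavior just as the move is made. Even securing the value may require history-dependent play, as in the Big Match (Blackwell and Ferguson, 1968). In fact, the envelope based on best responses to stationary strategies can be incompatible with securing the value (Section 6).

Earlier and later work treats parts of the problem. Approachability was extended to stochastic games with a recurrent state by Shimkin and Shwartz (1993), and to general finite games by Milman (2006). Flesch et al. (2018) studied quitting games such as the Big Match. These results do not ask the approaching strategy to secure the value as well. For repeated games, Mannor and Shimkin (2008) and Bernstein et al. (2014) improved on convexified envelopes by using calibrated forecasts. Online learning in stochastic games has relied on bounded diameter (Wei et al., 2017) or on episodic resets, as with the empirical Nash value of Liu et al. (2026). Safe exploitation was studied for repeated games by Ganzfried and Sandholm (2015), and for turn-based games with a known opponent model by Bruyère et al. (2017).

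We show that the two classical guarantees can be combined with no assumption on the transitions. We define the EBE through the value of a game in which P2 must stay close to his observed behavior, but need not be stationary. Theorem 3.1 gives one strategy that is ε-optimal and attains the resulting CBE. It contains the theorems of Hannan and of Mertens and Neyman, and its proof uses neither. Theorem 5.1 shows that the strategy can also be made asymptotically optimal, among safe strategies, against every stationary opponent. Under 0-reachability this restores the full best-response reward.

There are two main steps. A maximum principle shows that the empirical benchmark can be pursued without losing value. A potential function then lets P1 steer the empirical frequencies forever at an arbitrarily small total cost in value. The steering direction is Blackwell's, and growing blocks with a uniform semi-algebraic estimate are used as in Milman (2002, 2006).

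Section 2 describes the model and the facts we use about the value. Section 3 defines the envelopes, states the main theorem and carries out the first step. Section 4 constructs the strategy. Section 5 treats stationary opponents, Section 6 gives the counterexamples, and Section 7 concludes.

## 2 Model and Preliminaries

### 2.1 The Model

The game is $\Gamma=(\mathcal S,\mathcal A,\mathcal B,P,r)$, with finite sets of states and actions. Put $S=|\mathcal S|$ and $A=|\mathcal A|$, and rescale so that $0\le r\le1$. At stage $t$ the players observe the history and the state $s_t$, and simultaneously choose $a_t$ and $b_t$. P1 receives $r(s_t,a_t,b_t)$, and the next state has law $P(\cdot|s_t,a_t,b_t)$. Strategies of P1 and P2 are denoted by $\sigma,\tau$, and stationary ones by $f,g$. By Kuhn's theorem, P1 may use private randomization and memory.

Functions of actions are extended linearly to mixed actions. A stationary strategy written in place of an action stands for its mixed action at the given state. A function $\phi$ on $\mathcal S$ is also regarded as a function of triples $(s,a,b)$, and $P\phi(s,a,b)=\sum_{s'}P(s'|s,a,b)\phi(s')$. We write $d$ for Euclidean distance.

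Let $z_t$ be the empirical distribution of the first $t$ triples, and $y_t$ its marginal on $\mathcal S\times\mathcal B$. The average reward is $\hat r_t=\langle z_t,r\rangle$. We say that $X_t\to0$ *at a uniform rate* if, for every $\eta>0$,
$$\lim_{T\to\infty}\ \sup_\tau\ P^s_{\sigma,\tau}\Big(\sup_{t\ge T}|X_t|>\eta\Big)=0 .$$
A strategy *attains* an envelope $h$ if $(h(y_t)-\hat r_t)^+\to0$ at a uniform rate from every initial state.

A *regime* is a triple $(C,f,g)$ in which $C$ is a recurrent class of the Markov chain induced by $(f,g)$. Its invariant distribution on triples is $z_{C,f,g}$. Recall that a function that is superharmonic, or subharmonic, on a recurrent class is constant there.

### 2.2 The Value

For a reward function $u$ and $\lambda\in(0,1)$, the discounted value $w_\lambda=\mathrm{val}_\lambda(u)$ solves
$$w_\lambda(s)=\max_x\min_q\,[\lambda u+(1-\lambda)Pw_\lambda](s,x,q),\tag{2.1}$$
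and optimal mixed actions in (2.1) form optimal stationary strategies (Shapley, 1953). The limit $w=\mathrm{val}(u)$ as $\lambda\to0$ exists (Bewley and Kohlberg, 1976), and so satisfies
$$w(s)=\max_x\min_q Pw(s,x,q).\tag{2.2}$$

There are $c_0,\alpha>0$ such that, for all $u$ and $\lambda$,
$$\|\mathrm{val}_\lambda(u)-\mathrm{val}(u)\|_\infty\le c_0\lambda^\alpha\|u\|_\infty\tag{2.3}$$
(cf. Milman, 2002). Indeed, the maps $\mathrm{val}_\lambda$ are positively homogeneous and nonexpansive, so they converge uniformly on the unit ball. The largest error on that ball is a bounded semi-algebraic function of $\lambda$ that tends to 0. It is therefore $O(\lambda^\alpha)$ for some $\alpha>0$.

The value of the game is $v=\mathrm{val}(r)$.

**Definition 2.1** *A strategy $\sigma$ is* ε-optimal *if there is $T_0$ such that, for all $s$, $\tau$ and $t\ge T_0$,*
$$E^s_{\sigma,\tau}\,\hat r_t\ge v(s)-\epsilon\qquad\text{and}\qquad E^s_{\sigma,\tau}\liminf_{k\to\infty}\hat r_k\ge v(s)-\epsilon .$$

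For P2 the corresponding bounds are $\le v(s)+\epsilon$, with limsup in place of liminf. Mertens and Neyman (1981) proved that in every finite stochastic game both players have ε-optimal strategies for every $\epsilon>0$. We use this only in Sections 5 and 6. Since P2 may switch to a near-optimal strategy at any time, an ε-optimal $\sigma$ satisfies
$$E^s_{\sigma,\tau}\,v(s_\theta)\ge v(s)-\epsilon\quad\text{for every $\tau$ and every bounded stopping time $\theta$.}\tag{2.4}$$

Finally, the *λ-discounted frequency vector* of a play from $s$ is $z=\sum_{t\ge1}\lambda(1-\lambda)^{t-1}\,\mathrm{Law}(s_t,a_t,b_t)$. For every $\phi$ on $\mathcal S$,
$$\langle z,\phi\rangle=\lambda\phi(s)+(1-\lambda)\langle z,P\phi\rangle .\tag{2.5}$$
Against a stationary $g$, the vectors that P1 can generate form a compact convex set (Puterman, 1994).

## 3 The Empirical Bayes Envelope for General Games

### 3.1 The EBE and the CBE

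Let $C\subseteq\mathcal S$, let $g$ be stationary, and let $0<\delta<1$. In the *restricted game* $\Gamma^\delta_{C,g}$, P2's mixed action $q$ at each $s\in C$ must satisfy $q\ge(1-\delta)g(s)$ componentwise. He is unrestricted outside $C$. This is again a finite stochastic game, in which action $b$ at $s\in C$ stands for the mixture $(1-\delta)g(s)+\delta e_b$. The game $\Gamma$ is the case $C=\emptyset$. Let $V^\delta_{C,g}$ be the value of $\Gamma^\delta_{C,g}$ for the reward $r$.

For any reward function, the value of $\Gamma^\delta_{C,g}$ increases to a limit $w^0$ as $\delta\downarrow0$. If $(C',f,g)$ is a regime with $C'\subseteq C$, then (2.2) gives $w^0(s)\ge Pw^0(s,f,g)$ on $C'$. Hence
$$w^0\text{ is constant on }C'.\tag{3.1}$$

**Definition 3.1** *For a regime $(C,f,g)$, let*
$$R(C,g)=\lim_{\delta\downarrow0}V^\delta_{C,g}(s),\qquad s\in C .$$
*The* EBE *is $r^*(y)=R(C,g)$ if $y$ is the marginal of $z_{C,f,g}$ on $\mathcal S\times\mathcal B$, and $r^*(y)=\infty$ if $y$ arises from no regime. The* CBE, *$r^c$, is the closed lower convex hull of $r^*$.*

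The vector $y$ determines both $C$ and the restriction of $g$ to $C$, so $r^*$ is well defined. The convex hull of the vectors $z_{C,f,g}$ is the polytope of invariant distributions on triples (Puterman, 1994, Section 8.9). Thus $r^c$ is a bounded closed convex function on a polytope $Y_0$, and is continuous there (Rockafellar, 1970, Theorem 10.2). We extend it continuously outside $Y_0$ in any way.

We shall approach a set that carries more information than $r^c$. Call $z$ *regret-free* if there are a stationary pair $(f,g)$ and a probability vector $\pi$ on its recurrent classes such that
$$z=\sum_C\pi_C\,z_{C,f,g}\qquad\text{and}\qquad\langle z,r\rangle\ge\sum_C\pi_C\,R(C,g).$$
Let $Z$ be the closed convex hull of the regret-free vectors. Since $R(C,g)\ge v$ on $C$, every $z\in Z$ with marginal $y$ satisfies
$$\langle z,r\rangle\ \ge\ r^c(y)\ \ge\ \langle z,v\rangle .\tag{3.2}$$

**Remark 1:** Suppose the game is 0-reachable, and let $r^{BR}(g)$ be P1's best-response reward against $g$ from state 0. Each restricted game is also 0-reachable, since P2 can give weight $\delta$ to a stationary strategy that reaches 0. Its value is therefore constant, and P2's discounted optimal strategies are nearly optimal for the average reward. So $V^\delta_{C,g}$ is the infimum of $r^{BR}(g')$ over the admissible stationary $g'$. It follows that $r^c$ is at least the state-based CBE of Mannor and Shimkin on $Y_0$.

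In an irreducible game $R(\mathcal S,g)=r^{BR}(g)$, and $Z$ is the closed convex hull of the frequency vectors of best-response pairs. This is the set behind their dynamics-based CBE, except that they select one best response in case of ties. With one state, $r^c$ is the classical Bayes envelope.

### 3.2 The Main Theorem and Properties of the EBE

**Theorem 3.1** *For every finite stochastic game there is $\kappa>0$ such that, for every $\epsilon>0$, P1 has a strategy with both of the following properties.*

*(i) It is ε-optimal.*

*(ii) From every initial state, $t^\kappa d(z_t,Z)\to0$ at a uniform rate. In particular, it attains the CBE.*

The proof is completed in Section 4. It rests on the following statement, which says that pursuing any half-space containing $Z$ is compatible with preserving the value.

**Proposition 3.2** *If $\langle z,u\rangle\ge0$ for all $z\in Z$, then $\mathrm{val}(v+u)\ge v$.*

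We need two lemmas. The first is a maximum principle.

**Lemma 3.3** *For nonempty $C$ and $V=V^\delta_{C,g}$, we have $0\le V-v\le\max_C(V-v)$ on all of $\mathcal S$.*

**Proof:** Let $V_\lambda\ge v_\lambda$ be the discounted values of the two games, and let $m=\max_{\mathcal S}(V_\lambda-v_\lambda)$. Outside $C$ both satisfy the same equation (2.1), so $V_\lambda-v_\lambda\le(1-\lambda)m$ there. Hence the maximum is attained in $C$. Let $\lambda\to0$. ∎

For the second lemma, fix a state $s$, a sequence $\lambda_n\to0$ and stationary strategies $g_n$. Let $O_n$ be the set of $\lambda_n$-discounted frequency vectors that P1 can generate from $s$ against $g_n$. Passing to a subsequence, assume that $O_n$ converges in the Hausdorff metric to a compact convex set $O$.

**Lemma 3.4** *Let $w$ be the value of a restricted game $\Gamma'$ for a reward function $u$.*

*(i) If $g_n$ is admissible in $\Gamma'$ for all large $n$, then some $z\in O$ satisfies $\langle z,u\rangle\ge\langle z,w\rangle\ge w(s)$.*

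*(ii) For every $K\ge0$, the value of $\Gamma'$ for the reward $u+Kw$ is at least $(1+K)w$.*

**Proof:** (i) Fix $L>0$ and put $\mu=L\lambda_n$. Let $w_\mu$ be the $\mu$-discounted value of $\Gamma'$, and let $z_n\in O_n$ be generated by a stationary $\mu$-optimal strategy of P1 in $\Gamma'$. Averaging (2.1) gives
$$\langle z_n,w_\mu\rangle\le\mu\langle z_n,u\rangle+(1-\mu)\langle z_n,Pw_\mu\rangle .$$
Subtract (2.5) with $\phi=w_\mu$ and divide by $\lambda_n$:
$$0\le L\langle z_n,u-Pw_\mu\rangle+\langle z_n,Pw_\mu\rangle-w_\mu(s).$$
A limit point $z\in O$ has $\langle z,Pw\rangle=\langle z,w\rangle$ by (2.5). So for every $L>0$ some $z\in O$ satisfies
$$L\langle z,u-w\rangle+\big(\langle z,w\rangle-w(s)\big)\ge0 .\tag{3.3}$$
The image of $O$ under $z\mapsto(\langle z,u-w\rangle,\ \langle z,w\rangle-w(s))$ is compact and convex. If it missed the nonnegative quadrant, some linear functional with nonnegative coefficients would be negative on it. By compactness both coefficients could be taken positive, contradicting (3.3).

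(ii) Take $g_n$ to be $\lambda_n$-optimal for P2 in $\Gamma'$ with reward $u+Kw$. The value for that reward at $s$ is then at least $\langle z,u+Kw\rangle$ for every $z\in O$. Apply (i). ∎

**Proof of Proposition 3.2:** Fix $s$. Let $g_n$ be $\lambda_n$-optimal for P2 in $\Gamma$ with reward $v+u$, and assume that $g_n\to g$ and $O_n\to O$. Then $\mathrm{val}(v+u)(s)\ge\langle z,v+u\rangle$ for all $z\in O$. It suffices to find a regret-free $z\in O$ with $\langle z,v\rangle\ge v(s)$.

For $K>0$, let $w^{K,\delta}$ be the value of $\Gamma^\delta_{\mathcal S,g}$ for the reward $r+Kv$, and let $w^K=\lim_{\delta\downarrow0}w^{K,\delta}$. Restricting P2 raises the value, so Lemma 3.4(ii), applied to $\Gamma$, gives $w^K\ge Kv$.

For each $\delta$, the strategies $g_n$ are eventually admissible in $\Gamma^\delta_{\mathcal S,g}$. Apply Lemma 3.4(i) and let $\delta\downarrow0$. We obtain $z^K\in O$ with
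$$\langle z^K,r+Kv\rangle\ \ge\ \langle z^K,w^K\rangle\ \ge\ w^K(s)\ \ge\ Kv(s).\tag{3.4}$$
Let $z\in O$ be a limit point of $z^K$ as $K\to\infty$. Dividing (3.4) by $K$ gives $\langle z,v\rangle\ge v(s)$.

Like every element of $O$, the vector $z$ has the form $z(s')f(a|s')g(b|s')$ for some $f$. By (2.5), its state marginal is invariant under $(f,g)$. Hence $z=\sum_C\pi_Cz_{C,f,g}$. We claim that on each recurrent class $C$ of $(f,g)$,
$$w^K\ \ge\ \max\Big\{K\max_Cv,\ \ R(C,g)+K\min_Cv\Big\}.\tag{3.5}$$

The first bound holds because $w^K\ge Kv$ and $w^K$ is constant on $C$, by (3.1). For the second, put $V=V^\delta_{C,g}$ and $m=\max_C(V-v)$. By Lemma 3.3, $r+Kv\ge r+KV-Km$ everywhere. P2 is at least as restricted in $\Gamma^\delta_{\mathcal S,g}$ as in $\Gamma^\delta_{C,g}$, so Lemma 3.4(ii) gives
$$w^{K,\delta}\ge(1+K)V-Km .$$
As $\delta\downarrow0$, we have $V\to R(C,g)$ on $C$ and $m\to R(C,g)-\min_Cv$. This proves (3.5).

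By (3.4),
$$1\ \ge\ \langle z^K,r\rangle\ \ge\ \sum_{s'}z^K(s')\big(w^K(s')-Kv(s')\big),$$
and every term of the sum is nonnegative. If $\pi_C>0$, then $z$ gives positive mass to every state of $C$. The first bound in (3.5) then forces $v$ to be constant on $C$, since otherwise the sum would be unbounded in $K$. The second bound now gives $w^K-Kv\ge R(C,g)$ on $C$. In the limit, $\langle z,r\rangle\ge\sum_C\pi_CR(C,g)$, so $z$ is regret-free. ∎

## 4 Attaining the CBE with an ε-Optimal Strategy

### 4.1 The Strategy

Fix an integer $p\ge\max\{2/\alpha,\ 6S+5\}$. The play is divided into blocks numbered $n=n_0,n_0+1,\dots$, where $n_0$ will be large. Put
$$T_n=n^p,\qquad\lambda_n=\frac1{1+T_n},\qquad\beta_n=n^{-2p-3/2}.$$
Before each stage of block $n$, P1 privately ends the block with probability $\lambda_n$. The block lengths $L_n\ge0$ are independent and geometric, with $EL_n=T_n$ and $EL_n^2\le3T_n^2$. Let $t_n=\sum_{m<n}L_m$. By Kolmogorov's strong law and the Borel–Cantelli lemma, almost surely
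$$t_n\sim\frac{n^{p+1}}{p+1},\qquad\max_{m\le n}L_m=O(n^p\log n).\tag{4.1}$$
The law of the lengths does not depend on $\tau$.

Let $\bar s_n$ be the state at the start of block $n$, and $E_n$ the conditional expectation given everything before that block. Let $N_n$ be the vector that counts the triples played in the block. Let $\zeta_n$ be the conditional $\lambda_n$-discounted frequency vector of the play that would result if the block never ended. Since $P(L_n\ge k)=(1-\lambda_n)^k$,
$$E_nN_n=T_n\zeta_n,\qquad E_n\,v(\bar s_{n+1})=\langle\zeta_n,v\rangle .\tag{4.2}$$

Let $\mathcal K$ be the closed convex cone generated by $Z$. At its start, each block is declared to be of one of two kinds.

*Steering blocks.* Let $\bar N_n$ be the sum of $N_m$ over the earlier steering blocks. Let $\xi_n$ be the vector from $\bar N_n$ to its projection on $\mathcal K$, and put $d_n=\|\xi_n\|\le t_n$. In a steering block, P1 plays a stationary $\lambda_n$-optimal strategy for the reward
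$$v+u_n,\qquad\text{where } u_n=2\beta_nT_n\xi_n .$$

*Free blocks.* Here P1 may use any strategy that ensures $\langle\zeta_n,v\rangle\ge v(\bar s_n)-2SA\,n^{-2}$ against every opponent. A free block *fails* if $d(N_n,\mathcal K)>T_n/n$. Block $n$ may be free only if at most $\sqrt n$ earlier blocks have failed.

Theorem 3.1 follows from the next proposition by using steering blocks only. Free blocks are needed in Section 5.

**Proposition 4.1** *For every $\epsilon>0$ and all large $n_0$, every strategy of this form satisfies (i) and (ii) of Theorem 3.1, with $\kappa=1/(5p+5)$.*

### 4.2 Proof of Proposition 4.1

*The potential.* Let
$$\Phi_n=1-v(\bar s_n)+\beta_nd_n^2\ \ge\ 0 .$$
Consider a steering block. Since $\mathcal K$ is a cone, $\langle z,\xi_n\rangle\ge0$ for $z\in Z$. By Proposition 3.2 and (2.3),
$$\langle\zeta_n,v+u_n\rangle\ \ge\ \mathrm{val}_{\lambda_n}(v+u_n)(\bar s_n)\ \ge\ v(\bar s_n)-c_0n^{-2}(1+2\beta_nT_nt_n).$$
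Also $d_{n+1}^2\le\|N_n-\xi_n\|^2\le d_n^2-2\langle N_n,\xi_n\rangle+L_n^2$. Using (4.2) and $\beta_{n+1}\le\beta_n$,
$$E_n\Phi_{n+1}\le1-\langle\zeta_n,v+u_n\rangle+\beta_nd_n^2+3\beta_nT_n^2 .$$
In a free block $d_{n+1}=d_n$. In both cases, therefore,
$$E_n\Phi_{n+1}\le\Phi_n+e_n,\qquad e_n=3n^{-3/2}+n^{-2}\big(2SA+c_0+2c_0\beta_nT_nt_n\big).\tag{4.3}$$

Since $Et_n\le n^{p+1}$, we have $Ee_n=O(n^{-3/2})$. Assume $\epsilon<1$, and take $n_0$ so large that $\sum_{n\ge n_0}Ee_n\le\epsilon/2$. As $\Phi_{n_0}=1-v(s_1)$, inequality (4.3) and optional stopping give, for every $\tau$ and $M>0$,
$$E\,v(\bar s_n)\ge v(s_1)-\epsilon/2,\qquad P\Big(\sup_n\Phi_n>M\Big)\le\frac2M .\tag{4.4}$$
Moreover, $\Phi_n$ converges almost surely, because $\Phi_n-\sum_{m<n}e_m$ is an $L^1$-bounded supermartingale.

*Property (ii).* Let stage $t$ lie in block $n$. The function $d(\cdot,\mathcal K)$ is subadditive. Split the count vector $tz_t$ into the earlier steering blocks, the free blocks that did not fail, the failed blocks and the current block. At most $\sqrt n+1$ blocks have failed, so
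$$d(tz_t,\mathcal K)\le\Big(\sup_m\Phi_m\Big)^{1/2}n^{p+3/4}+n^p+(\sqrt n+2)\max_{m\le n}L_m .$$
Both $z_t$ and $Z$ lie in the simplex. Hence $\|z_t-cz\|_1\le\eta$, with $z\in Z$ and $c\ge0$, implies $\|z_t-z\|_1\le2\eta$. By (4.1) and (4.4), it follows that $d(z_t,Z)=O(n^{-1/4})$, with a random constant that is tight uniformly in $\tau$. Since $t^\kappa=O(n^{1/5})$, property (ii) follows. Attainment of $r^c$ follows from (3.2) and the continuity of $r^c$.

*Property (i).* By (4.2), the variables $\chi_n=\langle N_n,v\rangle-T_nv(\bar s_{n+1})$ are martingale differences, and $E\chi_n^2\le4T_n^2$. Thus $n^{-p-1}\sum_{m<n}\chi_m\to0$ almost surely, and in $L^2$ uniformly in $\tau$.

Let $n(t)$ be the largest $n$ with $\sum_{m<n}T_m\le t$. This index is deterministic, and $t_{n(t)}/t\to1$ by (4.1). Combining these facts with (ii) and (3.2),
$$\hat r_t\ \ge\ \langle z_t,v\rangle-o(1)\ =\ \frac{\sum_{m<n(t)}T_m\,v(\bar s_{m+1})}{\sum_{m<n(t)}T_m}-o(1).\tag{4.5}$$
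The error terms are bounded. They vanish almost surely, and in probability uniformly in $\tau$. By (4.4), $E\hat r_t\ge v(s_1)-\epsilon$ for all large $t$, uniformly in $\tau$.

It remains to treat the liminf. Almost surely, the sequence $\sqrt{\beta_n}\,d_n$ is bounded. Its increments tend to 0, because $|d_{n+1}-d_n|\le L_n$, $\sqrt{\beta_n}L_n\to0$ and $\beta_{n+1}/\beta_n\to1$. Since $\Phi_n$ converges, $v(\bar s_{n+1})-v(\bar s_n)\to0$. But $v$ takes finitely many values, so $v(\bar s_n)$ is eventually equal to some $v_\infty$. Now (4.5) gives $\liminf_t\hat r_t\ge v_\infty$, and (4.4) gives $Ev_\infty\ge v(s_1)-\epsilon/2$. ∎

## 5 Stationary Opponents

We now remove the loss due to convexification when P2 is stationary. P1 is not told that this is the case, and he keeps his guarantees against all other opponents.

### 5.1 The Best Safe Response

Define the *best safe response reward* by
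$$W(s,g)=\lim_{\epsilon\downarrow0}\ \sup\Big\{E^s_{\sigma,g}\limsup_{t\to\infty}\hat r_t\ :\ \sigma\text{ is ε-optimal}\Big\}.$$
The competing strategies $\sigma$ may depend on $g$.

**Theorem 5.1** *The strategy in Theorem 3.1 can be chosen with the following further property. For every stationary $g$ and every initial state, almost surely $W(s_t,g)$ is eventually constant and $\hat r_t$ converges to that constant. In a 0-reachable game the constant is $r^{BR}(g)$.*

We first express this constant as a linear program. Let
$$D(s,a,b)=Pv(s,a,b)-v(s),\qquad X(s)=\{x:\ D(s,x,b)\ge0\text{ for all }b\}.$$
The set $X(s)$ of value-preserving mixed actions (cf. Flesch et al., 1998) is a polytope, and it is nonempty by (2.2).

Fix $g$. Call a pair $(s,a)$ *good* if $D(s,a,g)\ge0$, and *bad* otherwise. Every state has a good action. A *terminal class* is a minimal nonempty set of states that cannot be left by good actions against $g$. Good actions lead from every state to some terminal class, and they connect any two states of the same class.

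Let $C$ be a terminal class. The maximizers of $v$ in $C$ cannot be left by good actions, so $v$ is constant on $C$ by minimality. Hence $D(s,a,g)\le0$ on $C$, with equality exactly for good pairs. It follows that, for $s\in C$, every $x\in X(s)$ uses only good actions.

For $\gamma\ge0$, let $\rho_\gamma$ be the maximum of $\sum_{s,a}\omega(s,a)r(s,a,g)$ over the distributions $\omega$ on $C\times\mathcal A$ that are invariant under $g$ and satisfy
$$\sum_a\omega(s,a)D(s,a,b)\ge-\gamma\qquad\text{for all }s\in C,\ b\in\mathcal B .\tag{5.1}$$
Write $\rho(C,g)=\rho_0$. By compactness, $\rho_\gamma\to\rho(C,g)$ as $\gamma\downarrow0$.

For $\gamma=0$ this is the usual linear program for the Markov decision process on $C$ whose actions are the vertices of the sets $X(s)$. So $\rho(C,g)$ is the largest reward of a regime $(C',f,g)$ in which $C'\subseteq C$ and each $f(s)$ is a vertex of $X(s)$.

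**Lemma 5.2** *Let $C$ be a terminal class of $g$. Then $W(s,g)\le\rho(C,g)$ for $s\in C$, and $R(C',g)\le\rho(C,g)$ for every regime $(C',f,g)$ with $C'\subseteq C$.*

**Proof:** Consider a game $\Gamma^\delta_{C',g}$, where $C'\subseteq C$ may be empty. Let $s\in C$. Suppose that $\sigma$ satisfies $E^s_{\sigma,\tau}v(s_\theta)\ge v(s)-\epsilon$ in this game, for all $\tau$ and all bounded stopping times $\theta$. Fix $\gamma>0$ so small that $D(s',a,g)\le-\gamma$ for all bad pairs $(s',a)$. Call stage $t$ *risky* if P1's mixed action $x_t$ has $D(s_t,x_t,b)<-\gamma$ for some $b$.

Let P2 follow $g$ until the first risky stage, and play such a $b$ there. Stop just after that stage, or just after P1's first bad action, or at a fixed horizon, whichever comes first. Before stopping, the play is in $C$ and $v$ does not change. In the first two cases the last step lowers the expectation of $v$ by at least $\delta\gamma$. Let the horizon grow. It follows that, under $(\sigma,g)$, the probability that a risky stage or a bad action ever occurs is at most $\epsilon/(\delta\gamma)$.

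Suppose that neither occurs. By the martingale strong law, every limit point $\omega$ of P1's empirical state-action frequencies is almost surely invariant under $g$ and satisfies (5.1). The corresponding limit of $\hat r_t$ is $\sum\omega(s,a)r(s,a,g)$. Therefore
$$E^s_{\sigma,g}\limsup_t\hat r_t\le\rho_\gamma+\frac{\epsilon}{\delta\gamma}.\tag{5.2}$$
For the first claim, take $C'=\emptyset$ and use (2.4). Let $\epsilon\to0$ and then $\gamma\to0$.

For the second claim, put $V=V^\delta_{C',g}$ and let $s$ maximize $V-v$ on $C'$. Let $\sigma$ be ε-optimal in $\Gamma^\delta_{C',g}$. By Lemma 3.3, and by (2.4) for the restricted game,
$$E\,v(s_\theta)\ \ge\ E\,V(s_\theta)-\big(V(s)-v(s)\big)\ \ge\ v(s)-\epsilon .$$
So (5.2) applies, and its left side is at least $V(s)-\epsilon$. Let $\epsilon$, $\gamma$ and $\delta$ tend to 0, in this order. ∎

*Trial blocks.* We now specify the play in a free block $n$. P1 tries actions with small probability and records what they would have cost, in the spirit of Blackwell and Ferguson (1968).

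Put $\eta=n^{-6}$ and $H=n^{6S+3}$, and fix $x^0(s)\in X(s)$ for each $s$. Each pair $(s,a)$ has an account $\Lambda(s,a)$, which is 0 at the start of the block. The pair is *open* while $\Lambda(s,a)\ge-n^{-2}$. In a *probing stage* at $s$, P1 assigns probability $\eta$ to each open action, and with the remaining probability plays $x^0(s)$. After seeing $b$, he updates the account of every open action at $s$:
$$\Lambda(s,a)\leftarrow\min\{0,\ \Lambda(s,a)+\eta D(s,a,b)\}.$$
Until the block ends, P1 proceeds as follows.

1. He probes for $2H$ stages. Let $\hat C$ be the set of states visited in the last $H$ of them. For $s\in\hat C$, let $\hat g(s)$ be the empirical distribution of P2's actions at the first $n$ visits to $s$ in that period, or at all of them if there are fewer.
2. He selects a regime $(C',f,\hat g)$ of largest reward among those in which $C'\subseteq\hat C$ and each $f(s)$ is a vertex of $X(s)$. If there is none, he plays $x^0$ from then on.
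3. He probes until the state is in $C'$, and plays $f$ from then on.

Every account stays in $[-2n^{-2},0]$. Let $M=v(s)-\sum\Lambda$, where $s$ is the current state and the sum is over all pairs. Given $b$, the expected change of $v$ in a probing stage is at least $\eta\sum_{a\text{ open}}D(s,a,b)$. This in turn is at least the change of $\sum\Lambda$. In all other stages P1 plays in $X(s)$. Thus $M$ is a submartingale against every opponent, and the requirement on free blocks is met.

**Lemma 5.3** *Fix a stationary $g$. From any state, with probability $1-O(n^{-2})$, trial block $n$ is* successful *in the following sense. The play reaches a terminal class $C$ and does not leave it during the block. Moreover, $\|N_n-L_nz\|\le T_n/n$ for some $z\in Z$ with $\langle z,r\rangle=\rho(C,g)$.*

**Proof:** Constants may depend on $g$, and $n$ is large. Until the last step we let the block run forever. Let $\nu(s,a)$ be the number of probing stages at $s$ in which $(s,a)$ is open.

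*Good pairs stay open.* The submartingale $M$ takes values in $[0,2]$, so the expected sum of its squared increments is at most 4. Each change in $v$ changes $M$ by an amount bounded away from 0. Hence the expected number of changes in $v$ is $O(1)$.

Let $(s,a)$ be good. If it cannot change $v$ against $g$, its account stays at 0. Otherwise, each stage counted by $\nu(s,a)$ changes $v$ with probability at least a constant times $\eta$, so $E\nu(s,a)=O(1/\eta)$. The sum of $\eta[D(s,a,b)-D(s,a,g)]$ over these stages is then a martingale with variance $O(\eta)$. Since $D(s,a,g)\ge0$, the pair can close only if this martingale reaches absolute value $n^{-2}/2$. By Doob's inequality, this has probability $O(\eta n^4)=O(n^{-2})$.

*Terminal classes are not left.* For a bad pair, the account is at most the sum of its increments $\eta D(s,a,b)$. Taking expectations gives $\eta\,E\nu(s,a)\,|D(s,a,g)|\le2n^{-2}$. Inside a terminal class, a bad action is played only in stages counted by $\nu(s,a)$, and then with probability $\eta$. So the probability of ever leaving a terminal class is $O(n^{-2})$.

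*The class is learned.* While all good pairs are open, any state reachable by good actions is reached within $S$ probing stages with probability at least a constant times $\eta^S$. Since $H/n=n^2\eta^{-S}$, the probability that good pairs stay open and such a state remains reachable but unvisited for $H/n$ probing stages is exponentially small.

Apart from the two events already excluded, and an event of exponentially small probability, the following therefore hold. The play is in a terminal class $C$ by stage $H$. Each state of $C$ is visited at least $n$ times in the next $H$ stages, so $\hat C=C$. The probing in step 3 lasts at most $H$ stages.

By Hoeffding's inequality, outside another exponentially unlikely event, $\hat g$ has the same support as $g$ on $C$ and lies in any prescribed neighborhood of it. The finitely many candidates $(C',f)$ in step 2 are then the same for $\hat g$ and $g$, and their rewards are continuous in P2's strategy. So the selected regime has reward $\rho(C,g)$ against $g$. By Lemma 5.2, $z=z_{C',f,g}$ is regret-free.

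*The counts are close to $L_nz$.* We have $P(L_n<3H)\le3H/T_n=O(n^{-2})$. The stages before $f$ is adopted contribute at most $6H\le T_n/(2n)$ to $\|N_n-L_nz\|$. The remaining stages follow one of finitely many irreducible chains, so their contribution has second moment $O(T_n)$. By Chebyshev's inequality, it exceeds $T_n/(2n)$ with probability $O(n^2/T_n)=O(n^{-2})$. ∎

**Proof of Theorem 5.1:** Play a trial block whenever a free block is allowed. Proposition 4.1 gives (i) and (ii) of Theorem 3.1.

Against $g$, Lemma 5.3 and the Borel–Cantelli lemma show that only finitely many trial blocks are unsuccessful. A successful block does not fail. Hence all late blocks are successful trial blocks. The play therefore stays in one terminal class $C$, and $\hat r_t\to\rho(C,g)$ by (4.1).

If the play starts at $s\in C$, then all blocks are successful with probability $1-O(1/n_0)$. Letting $n_0\to\infty$ shows that $W(s,g)\ge\rho(C,g)$. With Lemma 5.2, this gives $W(\cdot,g)=\rho(C,g)$ on $C$.

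In a 0-reachable game $v$ is constant, so $D=0$ and all pairs are good. The only terminal class is the set of states reachable from 0, and its linear program has value $r^{BR}(g)$. ∎

### 5.2 Games in Which P1 Can Wait

Theorem 5.1 evaluates its benchmark where the play settles. Its strategy explores, and exploration can forfeit a reward above the value that was available earlier (Example 4). We next give a guarantee measured from the initial state.

Say that P1 *can wait in* $U\subseteq\mathcal S$ if there is an $f$ such that $(U,f,g)$ is a regime for every stationary $g$. In the Big Match, for instance, he can wait in the nonabsorbing state. There $R(U,g)$ is the unconstrained best-response reward against $g$.

**Theorem 5.4** *Suppose P1 can wait in $U$, and the play starts at $s\in U$. For every $\epsilon\in(0,1)$ he has a strategy that, from $s$, is ε-optimal, attains the CBE, and satisfies*
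$$E^s_{\sigma,g}\liminf_{t\to\infty}\hat r_t\ \ge\ V^\epsilon_{U,g}(s)-\epsilon$$
*for every stationary $g$ whose nonzero probabilities on $U$ are at least $\epsilon$. The right side tends to $R(U,g)$ as $\epsilon\downarrow0$.*

**Proof:** A *bet* is a triple $(s',b',\ell)$ with $s'\in U$, $b'\in\mathcal B$, and $\ell\in[0,1]$ a multiple of $\epsilon^2/2$. For a set $\mathcal H$ of bets, let $\Gamma_{\mathcal H}$ be the game in which P1 may attach one bet $(s',b',\ell)\in\mathcal H$ to his action at $s'$. This adds the *winnings* $Q(\ell-1\{b=b'\})$ to his reward, where $Q$ is a large constant. Transitions are unchanged.

By (2.2), the value of $\Gamma_{\mathcal H}$ is superharmonic on $U$ for $f$ and some stationary strategy of P2. It is therefore a constant $c_{\mathcal H}\ge v(s)$ on $U$.

By compactness there is $\mu>0$ with the following property. Starting in $U$ under $f$, every state of $U$ has discounted frequency at least $\mu$, for all small $\lambda$ and all stationary opponents. Take $Q=2/(\mu\epsilon^2)$.

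Let $g$ be as in the theorem, and call a bet *losing* if $\ell\le g(b'|s')$. We claim that
$$c_{\mathcal H}\ge V^\epsilon_{U,g}(s)\quad\text{whenever $\mathcal H$ contains all losing bets.}\tag{5.3}$$
Let $g'$ be a stationary λ-optimal strategy of P2 in $\Gamma_{\mathcal H}$. If $g'$ is admissible in $\Gamma^\epsilon_{U,g}$, then P1 gets the discounted value of that game without betting. Otherwise $g'(b'|s')<g(b'|s')-\epsilon^2$ for some $s'\in U$ and $b'$. Some losing bet at $s'$ then has mean winnings at least $Q\epsilon^2/2$ against $g'$. Playing $f$ with this bet yields at least 1. Letting $\lambda\to0$ proves (5.3).

P1 plays in phases, and uses the bets only for bookkeeping. Initially $\mathcal H$ contains all $h$ bets. In each phase he plays afresh the strategy of Theorem 3.1 for $\Gamma_{\mathcal H}$, with a small error $\epsilon'$. A bet is *exposed* once its total winnings at some time $t$ exceed $J+t^{2/3}$, where $J$ is a large constant. When the state is next in $U$, that bet is removed and a new phase begins. There are at most $h+1$ phases, and the total winnings up to time $t$ are at most $h(J+Q+t^{2/3})$.

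The EBE of $\Gamma_{\mathcal H}$ has the same domain as $r^*$ and is no smaller. So within each phase, the reward including winnings attains $r^c$ of that phase's frequencies. Since $r^c$ is convex on $Y_0$, the number of phases is bounded and the winnings are at most $o(t)$, the true reward attains $r^c$.

Let $c_j$ be the value $c_{\mathcal H}$ in phase $j$, and let $\tilde r_k$ be the reward at stage $k$ including winnings. A phase begins and ends in $U$. At its end, P2 could switch to an $\epsilon'$-optimal strategy of $\Gamma_{\mathcal H}$, and P1's strategy for that phase is $\epsilon'$-optimal against this opponent too. Therefore
$$E\sum_{k\le t,\ k\text{ in phase }j}(\tilde r_k-c_j)\ge-2\epsilon't-O(1),$$
$$E\Big[1\{\text{phase $j$ is the last}\}\Big(\liminf_t\tfrac1t\textstyle\sum_{k\le t}\tilde r_k-c_j\Big)\Big]\ge-2\epsilon' .$$
Sum over $j$ and take $\epsilon'=\epsilon/(4h+4)$. Since $c_j\ge v(s)$, the strategy is ε-optimal from $s$. Also $E\liminf_t\hat r_t\ge E\,c_{\rm last}-\epsilon/2$.

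Against $g$, the winnings of a losing bet form a supermartingale with bounded increments. By Azuma's inequality and a union bound, $J$ can be chosen, independently of $g$, so that with probability at least $1-\epsilon/2$ no losing bet is ever exposed. Now apply (5.3). ∎

## 6 Stronger Goals Are Unattainable

Convexification is necessary even in irreducible games (Mannor and Shimkin, 2003, Section 5). The examples below account for the other qualifications in our results.

**Example 1:** *$R$ cannot be replaced by the best response to stationary strategies.* There is one nonabsorbing state, where P1 chooses $a\in\{0,1\}$. If P2 continues, the reward is $a$. If P2 stops, the game is absorbed with reward $1-a$. This is the Big Match with the roles exchanged, and its value is $1/2$.

P1 can earn 1 against every stationary strategy, so that envelope would demand reward 1 when P2 never stops. But $X(s)$ consists of the mixed actions that give $a=1$ probability at most $1/2$. By Lemma 5.2, $W\le1/2$ against this opponent. ∎

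**Example 2:** *Nor can $R$ be replaced by the best safe response $W$.* We use a game that goes back to Bewley and Kohlberg (1978). States $+$ and $-$ pay 1 and 0. Each player either stays or moves. If neither moves, the state is unchanged. If exactly one moves, the state switches. If both move, the game is absorbed at the current reward. Symmetry and (2.2) give $v(+)=v(-)=1/2$.

Here $W(\pm,g)=1$ for every $g$. To see this, let P1 move at $+$ if and only if P2 has ever moved there. At $-$, let him move with probability $\eta$ until P2 has moved there, and stay afterwards. Absorption at 0 has probability at most $\eta$ against any opponent. Outside that event, the reward is eventually always 1 against a stationary opponent. The strategy becomes nearly optimal if P1 switches to a near-optimal strategy at the first zero reward after a large fixed time.

An envelope built on $W$ would thus require the frequency of state $-$ to vanish at a uniform rate, even after convexification. We show that this is impossible. Fix $T$ and put $\delta=T^{-1/2}$. Let P2 move with probability $\delta$ at $+$ and $2\delta$ at $-$. Let $p_1,p_0$ be the probabilities of absorption at 1 and at 0 within $T$ stages, and let $\nu_\pm$ be the expected frequencies of the two states.

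P1's expected numbers of moves at $+$ and $-$ are $p_1/\delta$ and $p_0/(2\delta)$. The numbers of switches in the two directions differ by at most one, so
$$p_1+\nu_+=p_0/2+2\nu_-+O(\delta).$$
For an ε-optimal strategy, (2.4) gives $p_0\le p_1+2\epsilon$. Hence $p_1/2+\nu_+\le\epsilon+2\nu_-+O(\delta)$, and
$$1\le\nu_++\nu_-+p_0+p_1\le9\nu_-+6\epsilon+O(\delta).$$
So $\nu_-$ stays away from 0 when $\epsilon<1/6$. ∎

**Example 3:** *One cannot take $\epsilon=0$, even if an optimal strategy exists.* P2 chooses $b\in\{0,1\}$. P1 either waits and receives $1/2$, or stops and is absorbed with reward $b$. Waiting forever is optimal. To attain the CBE when P2 always plays 1, P1 must stop with positive probability at some first stage. If P2 switches permanently to 0 at that stage, P1's expected long-run reward is below $1/2$. ∎

**Example 4:** *$W$ cannot be evaluated at the initial state.* P2 chooses $b\in\{0,1\}$. In the initial state, P1 either waits and receives $b/2$, or moves permanently to a second state, where the reward is $b$. The value is 0. Let $g_i$ play 1 in the first state and $i$ in the second. At the initial state, $W$ equals $1/2$ for $g_0$ and 1 for $g_1$.

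P1 cannot tell these opponents apart without moving, so no strategy comes close to both rewards. The strategy of Theorem 5.1 must move almost surely. That of Theorem 5.4, for small ε, must wait with high probability. The two refinements therefore cannot always be combined. ∎

## 7 Conclusion and Open Questions

Regret minimization in finite stochastic games does not require recurrence. Once the empirical benchmark allows for small, history-dependent deviations of the opponent, its convex hull can be attained at an arbitrarily small cost in the worst case. Against a stationary opponent, the same strategy converges to the best safe response reward of the class in which the play settles.

Several questions remain. The exponent $\kappa$ depends on the game and has not been optimized, and we make no claim of computational efficiency. We have not shown that $r^c$ is maximal among the envelopes that ε-optimal strategies can attain. Finally, our strategy observes P2's actions. It would be interesting to know whether a similar theorem holds when P1 observes only signals, with the max-min value of that game in place of $v$.
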